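# A short proof of strong consistency and rates for recursive density estimates under (α, β)-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai (1991) established strong consistency and almost sure rates for recursive kernel estimators of the joint and conditional densities of a stationary $(\alpha,\beta)$-mixing process. We give a short, self-contained proof that uses mixing only through second moments. It also yields slightly more. Let $\lambda$ be the mixing coefficient, $\gamma=\min\{\alpha^{-1},\beta^{-1}\}$ and $\tau_n=nh_n^d/\log\log n\to\infty$, and keep Cai's kernel and bandwidth assumptions. At a continuity point, the joint density estimator is strongly consistent if $\lambda^\gamma(\tau_n)=O(\log^{-\delta}n)$ for some $\delta>3$. If the same bound holds for $\lambda^\gamma(\tau_n^{1/2})$, the centered estimator is $O(\tau_n^{-1/2})$ almost surely. Cai required an exponent greater than 5 and lost a power of $\log\log n$ in the rate.

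*conditional density estimate \* recursive kernel estimator \* almost sure rate \* (α, β)-mixing \* maximal inequality*

## 1. Introduction

Consider a real stationary process $\{X_j; j\ge1\}$ whose finite-dimensional and conditional densities are to be estimated recursively from one trajectory. For independent data, Wegman and Davies (1979) proved a law of the iterated logarithm for the recursive kernel estimator. Masry and Györfi (1987) and Masry (1989) obtained slower almost sure rates under mixing. Cai (1991) came within an arbitrarily small power of $\log\log n$ of the independent rate, under a logarithmic condition on the $(\alpha,\beta)$-mixing coefficients.

Related work treats other settings. Shao (1993) considers sums of a fixed $\rho$-mixing sequence, Zhao and Lin (2013) nonrecursive estimators under $\rho$-mixing, and Huang, Chen and Wu (2014) recursive estimators under predictive dependence conditions. We know of no later proof of Cai's theorems in their full generality.

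Cai's argument approximates large and small block sums by martingales, and then estimates their conditional means and conditional variances separately. It relies on a Rosenthal-type inequality and a further estimate from Shao (1989), on fourth moments, on the maximal inequality of Móricz (1982), and on an exponential supermartingale from Stout (1974).

The aim of this paper is to show that these tools can be dispensed with. We exponentiate the block sums $Y_i$ *before* conditioning. The product of the ratios $e^{tY_i}/E(e^{tY_i}\mid\mathscr G_{i-1})$ is a martingale whatever the dependence, so only the sum of the variables $E(e^{tY_i}\mid\mathscr G_{i-1})-1$ has to be controlled. Mixing applies to $e^{tY_i}$ just as it does to $Y_i$, and one $L_2$ estimate suffices. The only results quoted without proof are Doob's inequalities, the Borel–Cantelli lemma and the Riesz–Thorin theorem.

The product martingale is classical; compare Freedman (1975). The plan of blocking and then passing to a subsequence is Cai's, and the four lemmas are versions of known facts, credited where they appear. The contribution is to apply the $L_2$ estimate directly to the exponentials, and to deduce consistency and the rate from one calculation.

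Fix integers $1\le i_1<\cdots<i_d$. Put $X_j^*=(X_{j+i_1},\dots,X_{j+i_d})$ and assume that this vector has a density $f_d$. For $1\le p<d$, let $X_j'$ consist of its first $p$ coordinates, with density $f_p^*$. For $x=(x_1,x_2)\in\mathbb R^p\times\mathbb R^{d-p}$ with $f_p^*(x_1)>0$, the conditional density is
$$f(x_2\mid x_1)=f_d(x)/f_p^*(x_1).$$

Section 2 contains the estimators, the theorems and the lemmas. The theorems are proved in Section 3.

## 2. Main results

The standing assumptions are those of Cai (1991). The kernels $K_l\ge0$ on $\mathbb R^l$ satisfy
$$\int K_l(u)\,du=1,\qquad (1+\|u\|^l)K_l(u)\le M_0<\infty, \tag{2.1}$$
and the bandwidths satisfy
$$h_n\searrow0,\qquad \tau_n=nh_n^d/\log\log n\to\infty. \tag{2.2}$$
With $K_{l,j}(u)=h_j^{-l}K_l(u/h_j)$, the estimators are
$$\hat f_n(x)=\frac1{n-i_d}\sum_{j=1}^{n-i_d}K_{d,j}(x-X_j^*),\qquad 
\tilde f_n(x_1)=\frac1{n-i_p}\sum_{j=1}^{n-i_p}K_{p,j}(x_1-X_j'),$$
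and $\hat f_n(x_2\mid x_1)=\hat f_n(x)/\tilde f_n(x_1)$.

Let $\mathscr F_a^c=\sigma(X_j;\,a\le j\le c)$, and let $\alpha,\beta\ge0$ with $\alpha+\beta=1$. The process is *$(\alpha,\beta)$-mixing* if there are numbers $\lambda(k)\searrow0$ such that
$$|E\xi\eta-E\xi E\eta|\le\lambda(k)\|\xi\|_{1/\alpha}\|\eta\|_{1/\beta} \tag{2.3}$$
for all $a,k\ge1$, $\xi\in L_{1/\alpha}(\mathscr F_1^a)$ and $\eta\in L_{1/\beta}(\mathscr F_{a+k}^\infty)$. We write $\gamma=\min\{\alpha^{-1},\beta^{-1}\}$, and $\lambda(s)=\lambda(\lceil s\rceil)$ for real $s>0$.

### 2.1. Joint density estimators

**Theorem 2.1.** *Let $\{X_j\}$ be stationary and $(\alpha,\beta)$-mixing, assume (2.1) and (2.2), and let $f_d$ be continuous at $x$.*

(a) *If, for some $\delta>3$,*
$$\lambda^\gamma(\tau_n)=O(\log^{-\delta}n), \tag{2.4}$$
*then $\hat f_n(x)\to f_d(x)$ almost surely.*

(b) *If, for some $\delta>3$,*
$$\lambda^\gamma(\tau_n^{1/2})=O(\log^{-\delta}n), \tag{2.5}$$
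*then $\hat f_n(x)-E\hat f_n(x)=O(\tau_n^{-1/2})$ almost surely.*

**Remark 2.1.** This contains Theorem 2.1 of Cai (1991). Part (a) of that theorem assumes (2.4) with $\delta>5$. Part (b) assumes, for some $\varepsilon>0$ and $\delta>5$, that
$$\mu_n=\big(nh_n^d/(\log\log n)^{1+\varepsilon}\big)^{1/2}\nearrow\infty,\qquad \lambda^\gamma(\mu_n)=O(\log^{-\delta}n).$$
Since $\mu_n\le\tau_n^{1/2}$ for large $n$, this implies (2.5). Hence
$$\mu_n\big(\hat f_n(x)-E\hat f_n(x)\big)=O\big((\log\log n)^{-\varepsilon/2}\big)\to0$$
almost surely, which is Cai's conclusion. The monotonicity of $\mu_n$ is not needed.

**Remark 2.2.** The order $\tau_n^{-1/2}$ is the one found by Wegman and Davies (1979) for independent data and $d=1$. If $\tau_n\ge n^c$ eventually, for some $c>0$, then both parts apply to $\rho$-mixing processes with $\rho(n)=O(\log^{-\theta}n)$ and $\theta>\frac32$. Cai's theorem requires $\theta>\frac52$.

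### 2.2. Conditional density estimator

**Theorem 2.2.** *Let $\{X_j\}$ be stationary and $(\alpha,\beta)$-mixing, and assume (2.1) and (2.2). Let $f_d$ be continuous at $x=(x_1,x_2)$, and let $f_p^*$ be continuous and positive at $x_1$.*

(a) *If (2.4) holds for some $\delta>3$, then $\hat f_n(x_2\mid x_1)\to f(x_2\mid x_1)$ almost surely.*

(b) *Suppose that (2.5) holds for some $\delta>3$, that $f_d$ and $f_p^*$ have bounded continuous second partial derivatives, and that*
$$\int uK_l(u)\,du=0,\qquad\int\|u\|^2K_l(u)\,du<\infty,\qquad l=p,d. \tag{2.6}$$
*Then, almost surely,*
$$\hat f_n(x_2\mid x_1)-f(x_2\mid x_1)=O\Big(\frac1n\sum_{j=1}^nh_j^2\Big)+O(\tau_n^{-1/2}).$$

By the comparison in Remark 2.1, this contains Theorem 2.2 of Cai (1991).

We now prepare the proofs. Let $r:\{1,2,\dots\}\to[0,1]$ be nonincreasing. Call a finite or infinite sequence *$r$-mixing* if
$$|\operatorname{Cov}(\xi,\eta)|\le r(k)\|\xi\|_2\|\eta\|_2$$
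whenever, for some $a$, $\xi\in L_2$ is a function of the terms with index at most $a$ and $\eta\in L_2$ is a function of those with index at least $a+k$. Functions of successive disjoint blocks of an $r$-mixing sequence again form an $r$-mixing sequence.

The first lemma is an interpolation bound of the kind given by Bradley and Bryc (1985).

**Lemma 2.1.** *A sequence satisfying (2.3) is $r$-mixing with $r(k)=\min\{1,2\lambda^{\gamma/2}(k)\}$.*

**Proof.** Let $\mathscr A$ and $\mathscr B$ be the two $\sigma$-fields in (2.3). Interchanging them if necessary, assume $\beta\ge\frac12$, so that $\gamma=1/\beta$. For $\mathscr B$-measurable $\eta$ put $T\eta=E(\eta\mid\mathscr A)-E\eta$.

By (2.3) and duality, $T$ has norm at most $\lambda(k)$ on real $L_{1/\beta}$, and hence at most $2\lambda(k)$ on complex $L_{1/\beta}$. On $L_\infty$ its norm is at most 2. Since $\frac12=\frac\gamma2\cdot\beta+(1-\frac\gamma2)\cdot0$, the Riesz–Thorin theorem bounds its norm on $L_2$ by
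$$(2\lambda(k))^{\gamma/2}\,2^{1-\gamma/2}=2\lambda^{\gamma/2}(k).$$
Finally, $\operatorname{Cov}(\xi,\eta)=E(\xi\,T\eta)$. □

The next lemma is the doubling argument of Ibragimov (1975) and Peligrad (1982).

**Lemma 2.2.** *Suppose $\sum_jr(2^j)<\infty$. There is a constant $C_0$, depending only on $r$, such that every centered $r$-mixing sequence with $\|U_j\|_2\le w$ for all $j$ satisfies*
$$\|U_{a+1}+\cdots+U_{a+m}\|_2\le C_0w\sqrt m .$$

**Proof.** Let $\sigma_j$ be the supremum of the norms of sums of at most $2^j$ consecutive terms, and put $g_j=2^{\lfloor j/3\rfloor}$. Split a sum of at most $2^{j+1}$ terms into its first $2^j$ terms, the next $g_j$ terms, and the rest; some pieces may be shorter or empty. The outer pieces have covariance at most $r(g_j)\sigma_j^2$, so
$$\sigma_{j+1}\le(2+2r(g_j))^{1/2}\sigma_j+g_jw.$$
Thus $u_j=2^{-j/2}\sigma_j$ satisfies $u_0\le w$ and $u_{j+1}\le(1+r(g_j))u_j+2^{-j/6}w$. Both $\sum r(g_j)$ and $\sum2^{-j/6}$ converge, so $u_j/w$ is bounded by a constant depending only on $r$. Now choose $j$ with $m\le2^j<2m$. □

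The third lemma is a form of the maximal inequality of Peligrad and Utev (2005), proved by the pairing induction of Peligrad, Utev and Wu (2007). Merlevède and Peligrad (2013) give related nonstationary inequalities.

**Lemma 2.3.** *Let $\mathscr G_0\subset\cdots\subset\mathscr G_m$ be $\sigma$-fields and let $W_1,\dots,W_m\in L_2$. If*
$$\|E(W_{a+1}+\cdots+W_c\mid\mathscr G_a)\|_2\le\kappa\sqrt{c-a},\qquad0\le a<c\le m, \tag{2.7}$$
*then*
$$\Big\|\max_{k\le m}\Big|\sum_{i\le k}E(W_i\mid\mathscr G_{i-1})\Big|\Big\|_2\le3\kappa\sqrt m\,\log_2(2m).$$

**Proof.** We use induction on $m$, the case $m=1$ being clear. Put $D_i=E(W_i\mid\mathscr G_{i-1})$, so that $\|D_i\|_2\le\kappa$. For $j\le m/2$ put
$$D_j'=E(W_{2j-1}+W_{2j}\mid\mathscr G_{2j-2}),\qquad N_j=D_{2j}-E(D_{2j}\mid\mathscr G_{2j-2}).$$
Then
$$\sum_{i\le k}D_i=\sum_{j\le k/2}D_j'+\sum_{j\le k/2}N_j+D_k\mathbf 1_{\{k\text{ odd}\}}.$$
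We bound the $L_2$ norm of the maximum over $k$ of each term in absolute value.

The pairs $W_{2j-1}+W_{2j}$ and the $\sigma$-fields $\mathscr G_{2j}$ satisfy (2.7) with $\sqrt2\,\kappa$. By induction, the first term contributes at most $3\kappa\sqrt m\log_2m$. The $N_j$ are martingale differences for $(\mathscr G_{2j})$ with $\|N_j\|_2\le\kappa$, so Doob's $L_2$ inequality bounds the second contribution by $2\kappa\sqrt m$. The third is at most $(\sum_i\|D_i\|_2^2)^{1/2}\le\kappa\sqrt m$. Adding the three bounds completes the induction. □

The last lemma is the usual approximate-identity statement; see Sun (1984).

**Lemma 2.4.** *Assume (2.1) and $h_j\to0$. If a density $g$ on $\mathbb R^l$ is continuous at $z$, then $\int K_{l,j}(z-u)g(u)\,du\to g(z)$.*

**Proof.** For $\|z-u\|>\varepsilon$, condition (2.1) gives $K_{l,j}(z-u)\le M_0\varepsilon^{-l}$. Hence, for any $R>0$, the error is at most
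$$\sup_{\|u-z\|\le\varepsilon}|g(u)-g(z)|+(R+g(z))\int_{\|u\|>\varepsilon/h_j}K_l(u)\,du+M_0\varepsilon^{-l}\int_{g>R}g(u)\,du.$$
Let $j\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. □

Theorems 2.1 and 2.2 both come from the following inequality.

**Theorem 2.3.** *Suppose $\sum_jr(2^j)<\infty$, and let $C_0$ be as in Lemma 2.2. Let $U_1,\dots,U_n$ be centered and $r$-mixing, with $|U_j|\le b$ and $EU_j^2\le v$, and put $S_k=\sum_{j\le k}U_j$. For any integer $q\ge1$ and any $t,y>0$, with $V=nve^{2tqb}$,*
$$P\Big\{\max_{k\le n}|S_k|>qb+C_0^2tV+4y\Big\}\le4e^{-ty}+36C_0^4\,r^2(q)\,Vy^{-2}\log_2^2(2n). \tag{2.8}$$

**Remark 2.3.** Cai's maximal inequality is also a consequence. Take $t=y/(nv+yqb)$, so that $tqb\le1$ and $tV\le e^2y$. If $y\ge qb$, the threshold in (2.8) is at most $(5+e^2C_0^2)y$. If $y<qb$, then $4e^{-ty}>1$. Rescaling $y$ gives, for all $z>0$,
$$P\Big\{\max_{k\le n}|S_k|\ge z\Big\}\le4\exp\Big(-\frac{cz^2}{nv+zqb}\Big)+Cnv\,r^2(q)\,z^{-2}\log^2(2n),$$
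where $c,C>0$ depend only on $r$. In Cai's notation $v=c_n$, $b=b_n$ and $q=q_n\le p_n$, and Cai's condition (2.18) bounds $zqb$ by a multiple of $C^*nc_n+\varepsilon_0\sigma_n^2$. Together with Lemma 2.1, this gives Cai's inequality (2.19) without its fourth-moment term.

## 3. Proofs

**Proof of Theorem 2.3.** Cut the indices into consecutive blocks of length $q$. Each $S_k$ is a partial sum of the complete odd-numbered blocks, plus a partial sum of the complete even-numbered blocks, plus a remainder of size at most $qb$.

Let $Y_1,\dots,Y_m$ be the odd block sums, the even block sums, or the negatives of either family. Then $mq\le n$, and we may assume $m\ge1$. It suffices to show, in each of these four cases, that
$$P\Big\{\max_{k\le m}\sum_{i\le k}Y_i>\tfrac12C_0^2tV+2y\Big\}\le e^{-ty}+9C_0^4\,r^2(q)\,Vy^{-2}\log_2^2(2n). \tag{3.1}$$

Let $\mathscr G_i=\sigma(Y_1,\dots,Y_i)$, with $\mathscr G_0$ trivial, and put
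$$Z_k=\prod_{i\le k}\frac{e^{tY_i}}{E(e^{tY_i}\mid\mathscr G_{i-1})},\qquad W_i=e^{tY_i}-Ee^{tY_i}.$$
The inequality $\log u\le u-1$ gives
$$t\sum_{i\le k}Y_i\le\log Z_k+\sum_{i\le k}\big(Ee^{tY_i}-1\big)+\sum_{i\le k}E(W_i\mid\mathscr G_{i-1}). \tag{3.2}$$
We bound the three terms in turn.

First, $Z_k$ is a positive martingale with mean 1, so Doob's inequality gives
$$P\Big\{\max_{k\le m}\log Z_k>ty\Big\}\le e^{-ty}. \tag{3.3}$$

Second, $EY_i=0$ and $|tY_i|\le tqb$, while $EY_i^2\le C_0^2qv$ by Lemma 2.2. Taylor's formula therefore gives
$$\sum_{i\le k}\big(Ee^{tY_i}-1\big)\le\tfrac12t^2e^{tqb}\,mC_0^2qv\le\tfrac12C_0^2t^2V. \tag{3.4}$$

Third, the $W_i$ are centered and $r$-mixing, and
$$\|W_i\|_2\le\|e^{tY_i}-1\|_2\le C_0te^{tqb}\sqrt{qv}=:w.$$
Put $H=W_{a+1}+\cdots+W_c$ and $H'=E(H\mid\mathscr G_a)$. A full block separates the variables defining $\mathscr G_a$ from those defining $H$, so
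$$\|H'\|_2^2=\operatorname{Cov}(H',H)\le r(q)\|H'\|_2\|H\|_2.$$
Since $\|H\|_2\le C_0w\sqrt{c-a}$ by Lemma 2.2, condition (2.7) holds with $\kappa=C_0r(q)w$. Also $mw^2\le C_0^2t^2V$. Lemma 2.3 and Chebyshev's inequality now give
$$P\Big\{\max_{k\le m}\sum_{i\le k}E(W_i\mid\mathscr G_{i-1})>ty\Big\}\le9C_0^4\,r^2(q)\,Vy^{-2}\log_2^2(2n). \tag{3.5}$$
Inserting (3.3)–(3.5) in (3.2) proves (3.1). □

**Proof of Theorem 2.1.** By Lemma 2.4, $EK_{d,j}(x-X_j^*)\to f_d(x)$. These means are therefore bounded, and $E\hat f_n(x)\to f_d(x)$. Put
$$U_j=K_{d,j}(x-X_j^*)-EK_{d,j}(x-X_j^*),\qquad S_k=\sum_{j\le k}U_j,$$
so that $\hat f_n(x)-E\hat f_n(x)=S_{n-i_d}/(n-i_d)$. Since $0\le K_{d,j}\le M_0h_j^{-d}$ and $h_j$ decreases, there is a constant $M$ with
$$|U_j|\le Mh_n^{-d},\qquad EU_j^2\le Mh_n^{-d},\qquad j\le n. \tag{3.6}$$

We treat the two parts together. Let $s_n=\tau_n$ in (a) and $s_n=\tau_n^{1/2}$ in (b), and set
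$$L_n=\log\log n,\qquad B_n=ns_n/\tau_n,\qquad\theta_n=\tau_n/s_n^2.$$
For large $n$ we have $1\le\tau_n\le n$, whence $s_n\le n$, $\sqrt n\le B_n\le n$ and $\theta_n\le1$.

Each $U_j$ is a function of $X_j^*$. By Lemma 2.1, $\{U_j\}$ is $r$-mixing with $r(k)=1$ for $k\le i_d$ and
$$r(k)=\min\{1,2\lambda^{\gamma/2}(k-i_d)\},\qquad k>i_d.$$
Moreover $\lambda^\gamma(n)\le\lambda^\gamma(s_n)=O(\log^{-\delta}n)$, so $\sum_jr(2^j)<\infty$.

Fix an integer $A\ge1$ and apply Theorem 2.3 with
$$b=v=Mh_n^{-d}=\frac{Mn}{\tau_nL_n},\qquad q=\lceil s_n\rceil+i_d,\qquad t=\frac{AL_n}{B_n},\qquad y=\frac{2B_n}A.$$
For large $n$ we have $q\le2s_n$, and therefore
$$qb\le\frac{2MB_n}{L_n},\qquad tqb\le2AM,\qquad V\le Me^{4AM}\,\frac{\theta_nB_n^2}{L_n}.$$
Also $ty=2L_n$, $Vy^{-2}=O(1)$ and $r^2(q)=O(\log^{-\delta}n)$. Thus (2.8) gives
$$P\Big\{\max_{k\le n}|S_k|>\varepsilon_nB_n\Big\}=O(\log^{-2}n+\log^{2-\delta}n), \tag{3.7}$$
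where
$$\varepsilon_n=\frac{2M}{L_n}+C_A\theta_n+\frac8A,\qquad C_A=C_0^2AMe^{4AM}.$$

Group the large integers into the finite sets $I_\nu=\{n:2^{\nu-1}<B_n\le2^\nu\}$. When $I_\nu$ is nonempty, let $n_\nu$ be its largest element. Since $n_\nu\ge B_{n_\nu}>2^{\nu-1}$ and $\delta>3$, the probabilities (3.7) are summable along $n_\nu$. For $n\in I_\nu$,
$$\frac{|S_{n-i_d}|}{B_n}\le\frac2{B_{n_\nu}}\max_{k\le n_\nu}|S_k|.$$
The Borel–Cantelli lemma now yields, almost surely,
$$\limsup_{n\to\infty}\frac{|S_{n-i_d}|}{B_n}\le\frac{16}A+2C_A\limsup_{n\to\infty}\theta_n.$$

In (a), $B_n=n$ and $\theta_n=1/\tau_n\to0$, so letting $A\to\infty$ gives $\hat f_n(x)-E\hat f_n(x)\to0$. In (b), $B_n=n\tau_n^{-1/2}$ and $\theta_n=1$, so $A=1$ gives the asserted rate. □

**Proof of Theorem 2.2.** The centered summands of $\tilde f_n(x_1)$ are functions of $X_j^*$. They also satisfy (3.6), by Lemma 2.4 and because $h_n^{-p}=O(h_n^{-d})$. The preceding proof therefore applies to them. Almost surely, $\tilde f_n(x_1)\to f_p^*(x_1)>0$ in both parts, and $\tilde f_n(x_1)-E\tilde f_n(x_1)=O(\tau_n^{-1/2})$ in part (b).

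Part (a) now follows from
$$\hat f_n(x_2\mid x_1)-f(x_2\mid x_1)=\frac{(\hat f_n(x)-f_d(x))-f(x_2\mid x_1)\,(\tilde f_n(x_1)-f_p^*(x_1))}{\tilde f_n(x_1)}. \tag{3.8}$$

For (b), let $(g,l,z)$ be $(f_d,d,x)$ or $(f_p^*,p,x_1)$. Taylor's formula and (2.6) give
$$\Big|\int K_l(u)\big(g(z-h_ju)-g(z)\big)\,du\Big|\le Ch_j^2,$$
with $C$ independent of $j$. Both estimators thus have bias $O(n^{-1}\sum_{j\le n}h_j^2)$. Substituting this and the bounds for the centered estimators in (3.8) proves (b). □
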